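# Long-range dependence and the existence of a density for infinite-order moving average processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask what the second-order properties of a stationary moving average imply about the smoothness of its marginal distribution. The coefficients are only assumed square-summable, and the i.i.d. innovations need only have finite, nonzero variance. Suppose the variance of the sample mean is at least of order $n^{-\alpha}$. Then there is an infinitely differentiable density if $\alpha<\frac12$, and a continuous density if $\alpha=\frac12$. If $\frac12<\alpha<1$, the distribution function is Hölder continuous of order $(1-\alpha)/\alpha$, and the distribution can be singular with exactly that dimension. For innovations with $m$ atoms, in almost every position, the critical exponent is $1-1/m$.

There is a corresponding dichotomy in density estimation. Let the spectrum be of exact order $|\theta|^{\alpha-1}$. If $\alpha<\frac12$ and the innovations have a finite fourth moment, a kernel estimator always has mean integrated squared error of order $n^{-\alpha}$. For each $\alpha\in[\frac12,1)$ there is a process with a continuous density for which no estimator achieves any polynomial rate, even if only the mean is unknown.

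## 1. Introduction

Work on density estimation for time series begins by assuming that there is a smooth density to estimate. Consider the moving average

$$X_j=\mu+\sum_{k=-\infty}^{\infty}a_k\,\xi_{j-k},\tag{1.1}$$

where $\sum a_k^2<\infty$ and the $\xi_j$ are independent and identically distributed with mean 0 and variance 1. Here smoothness is usually secured through the innovations. Hall and Hart [9] require the characteristic function of $\xi_0$ to decay at infinity. Later treatments of long-range dependent moving averages keep a condition of this kind, or assume a smooth innovation density; see [7, 10, 18].

Under such a condition, and a regularity condition on the coefficients, Hall and Hart showed that dependence adds the term $v_n\int(f')^2$ to the mean integrated squared error (MISE) of a kernel estimator. Here $f$ is the marginal density and

$$v_n=\operatorname{var}(\bar X),\qquad \bar X=n^{-1}(X_1+\dots+X_n).$$

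They called $v_n$ a ceiling on the convergence rate. They also noticed that smoothness can come from the coefficients. If $\xi_0=\pm1$ with equal probabilities and

$$(\log x)^{-1}x^2\sum_{k:\,|a_k|\le 1/x}a_k^2\to\infty\qquad(x\to\infty),\tag{1.2}$$

then $X_0$ has an infinitely differentiable density. Like the classical criteria for infinite convolutions [6, 12, 13, 15], this is a condition on the individual coefficients, and those are not determined by the covariances.

The two observations suggest a question which we have not seen raised. *Does a slowly decreasing ceiling $v_n$ by itself imply that a density exists?* We show that it does when $v_n$ is at least of order $n^{-1/2}$, and that no smaller lower bound is enough. More precisely, suppose that for some $0<\alpha<1$,

$$\liminf_{n\to\infty}n^{\alpha}v_n>0.\tag{1.3}$$

With no further assumption on the coefficients or the innovations, the marginal distribution has

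- an analytic density if $\alpha\le\frac13$;
- an infinitely differentiable density if $\alpha<\frac12$;
- a bounded, continuous density if $\alpha=\frac12$;
- a distribution function which is Hölder continuous of order $(1-\alpha)/\alpha$ if $\alpha>\frac12$.

These results are given in Sect. 2, with a refinement for non-lattice innovations. We also show there that if $\alpha<\frac12$, the spectrum is of order $|\theta|^{\alpha-1}$ and $E\xi_0^4<\infty$, then a kernel estimator attains the ceiling.

In Sect. 3 we show that the threshold $\frac12$ and the Hölder exponent are sharp. The main examples are causal and invertible, and their spectra differ from that of fractionally integrated noise by an arbitrarily small relative error. Among them are processes with $\alpha\ge\frac12$ whose densities exist but cannot be estimated at any polynomial rate. Thus it is the *stronger* dependence which guarantees a rate of convergence.

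Section 4 contains the proofs.

## 2. Smoothness implied by long-range dependence

Let $\{X_j\}$ be as in (1.1), with covariance function $r(j)=\sum_k a_ka_{k+j}$ and spectrum $\rho(\theta)=|\sum_k a_ke^{ik\theta}|^2$. Write $\chi$ for the characteristic function of $\xi_0$, and $\varphi(t)=\prod_k\chi(ta_k)$ for that of $X_0-\mu$. The letters $C,c$ denote positive constants whose values may change.

For $s>1$ we say that the innovations satisfy $(\mathrm C_s)$ if

$$1-|\chi(u)|^2\ge c\,|u|^{-2/(s-1)},\qquad |u|\ge1.$$

This is the weak Cramér condition of Angst and Poly [1]. *By convention, every innovation distribution satisfies $(\mathrm C_1)$.* Put

$$\gamma=\frac{s(1-\alpha)}{\alpha},\qquad \lambda=\frac{2(\gamma-1)}{\gamma+s-1}.$$

**Theorem 2.1.** *Assume (1.3), and $(\mathrm C_s)$ for some $s\ge1$.*

(i) *If $\gamma<1$, then $P(x\le X_0\le x+y)\le Cy^{\gamma}$ for all $x$ and all $y>0$.*

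(ii) *If $\gamma=1$, then $\varphi$ is integrable, so that $X_0$ has a bounded, continuous density.*

(iii) *If $\gamma>1$, then $|\varphi(t)|\le C\exp(-c|t|^{\lambda})$, so that $X_0$ has a density with bounded derivatives of all orders.*

*Remark 2.1.* The statements in Sect. 1 are the case $s=1$. There $\lambda=2(1-2\alpha)/(1-\alpha)$, which is at least 1 when $\alpha\le\frac13$.

*Remark 2.2.* The exponent $\frac12$ arises as follows. The coefficients exceeding $\delta$ in modulus have absolute sum at most $r(0)/\delta$, so they can account for (1.3) only up to a limited sample size. The remaining coefficients must therefore have $\ell^2$ norm at least $c\delta^{\alpha/(1-\alpha)}$. When $\alpha<\frac12$ this is much larger than $\delta$, and (1.2) follows. When $\alpha\ge\frac12$ the large coefficients must be used as well.

*Remark 2.3.* Suppose $\xi_0$ takes exactly $m\ge3$ values $x_0,\dots,x_{m-1}$, and put $\theta_l=(x_l-x_0)/(x_1-x_0)$. Then

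$$1-|\chi(u)|^2\ge c\sum_l\operatorname{dist}\{u(x_l-x_0)/2\pi,\mathbb Z\}^2.$$

On considering the integer nearest to $u(x_1-x_0)/2\pi$, we see that $(\mathrm C_s)$ holds whenever

$$\max_{2\le l\le m-1}\operatorname{dist}(q\theta_l,\mathbb Z)\ge c\,q^{-1/(s-1)},\qquad q=1,2,\dots.$$

By the Borel–Cantelli lemma, almost every $(\theta_2,\dots,\theta_{m-1})$ has this property for all $1<s<m-1$. For such atoms, (1.3) with $\alpha<1-1/m$ implies an infinitely differentiable density. Badly approximable vectors have the property with $s=m-1$. For example, if $m=3$ and $\theta_2=\sqrt2$, there is a density whenever $\alpha\le\frac23$.

We turn to estimation, and assume that for almost all $\theta\in(-\pi,\pi)$,

$$c|\theta|^{\alpha-1}\le\rho(\theta)\le C|\theta|^{\alpha-1}.\tag{2.1}$$

Then $v_n\asymp n^{-\alpha}$, meaning that the ratio of the two sides is bounded away from 0 and $\infty$. Let

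$$\hat f(x)=(nh)^{-1}\sum_{j=1}^nK\{(x-X_j)/h\},\qquad K(y)=\frac{\sin y}{\pi y}.$$

**Theorem 2.2.** *Assume (2.1) and $E\xi_0^4<\infty$. Suppose that $\alpha<\frac12$, or more generally that $(\mathrm C_s)$ holds with $\gamma>1$. If $h=\exp\{-(\log n)^{1/2}\}$, then*

$$\int E(\hat f-f)^2\sim v_n\int(f')^2\qquad\text{as } n\to\infty.$$

*Remark 2.4.* Unlike the expansion in [9], this concerns one kernel and one bandwidth sequence. In return, it needs no smoothness of the innovations and no condition on individual coefficients. It even covers processes for which $(X_0,X_1)$ has no joint density; see Theorem 3.1(iii).

## 3. Sharpness of the thresholds

Put $d=(1-\alpha)/2$. For $0<\varepsilon<1$, let $\mathscr F(\alpha,\varepsilon)$ be the class of real sequences with $a_k=0$ for $k<0$ and

$$\sum_{k\ge0}a_kz^k=(1-z)^{-d}g(z),$$

where $g$ is analytic in the unit disc and continuous on its closure, $g(1)=1$, and $|g-1|\le\varepsilon$. The choice $g\equiv1$ gives fractionally integrated noise [11]. Every member of the class satisfies (2.1), and its spectrum is continuous away from the origin. It is also invertible, since $(1-z)^d/g(z)$ is bounded and analytic.

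We say that the innovations have *rank at most $s$* if $\xi_0$ is distributed as $x_0+x_1\zeta_1+\dots+x_s\zeta_s$. Here the $x_l$ are constants and the $\zeta_l$ are integer-valued variables of finite variance, not necessarily independent. Lattice distributions have rank at most 1, and distributions with $m$ atoms have rank at most $m-1$.

**Theorem 3.1.** *For each $0<\alpha<1$ and $0<\varepsilon<1$ there is a sequence in $\mathscr F(\alpha,\varepsilon)$ with the following properties.*

(i) *If the innovations have rank at most $s$, the distribution of $X_0$ is concentrated on a set of Hausdorff dimension at most $s(1-\alpha)/\alpha$. In particular it is singular if $\alpha>s/(s+1)$.*

(ii) *If the innovations are lattice and $\alpha<\frac12$, then $|\varphi(t)|\ge\exp\{-Ct^{\lambda}(\log t)^4\}$ along a sequence $t\to\infty$, where $\lambda=2(1-2\alpha)/(1-\alpha)$.*

(iii) *If the innovations are lattice, then $X_1-X_0$ has a singular distribution.*

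*Remark 3.1.* Under Theorem 2.1(i), every set of positive probability has dimension at least $\gamma$. So for lattice innovations and $\alpha>\frac12$, the least possible dimension is exactly $(1-\alpha)/\alpha$. For $m$ badly approximable atoms it is $\min\{1,(m-1)(1-\alpha)/\alpha\}$. With Remark 2.3, part (i) also shows that $1-1/m$ is the critical exponent for almost every set of $m$ atoms. Part (ii) shows that $\lambda$ cannot be increased when $s=1$.

At the critical exponent, condition (1.3) cannot be relaxed by any factor tending to zero.

**Theorem 3.2.** *Let the innovations have rank at most $s$, let $\alpha=s/(s+1)$, and let $0<\omega_n\to0$. There is a causal moving average with $v_n\ge\omega_nn^{-\alpha}$ for all large $n$ whose marginal distribution is singular.*

One might hope to recover Theorem 2.2 for $\alpha\ge\frac12$ by assuming that a continuous density exists. This fails even in the parametric setting used for the lower bounds in [9]. Let the coefficients and the innovation distribution be known, write $f_\mu$ for the marginal density, and let $\mathscr I$ be a nondegenerate interval. Define

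$$R_n=\inf_{\tilde f}\ \sup_{\mu\in\mathscr I}\int E(\tilde f-f_\mu)^2,$$

the infimum being over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.3.** *Let $P(\xi_0=\pm1)=\frac12$ and $0<\varepsilon<1$.*

(i) *If $\frac12<\alpha<1$ and $0<\omega_n\to0$, there is a sequence in $\mathscr F(\alpha,\varepsilon)$ for which $X_0$ has a bounded, continuous density and $R_n\ge\omega_n$ for infinitely many $n$.*

(ii) *There is a sequence in $\mathscr F(\frac12,\varepsilon)$ for which $R_n\ge\exp\{-C(\log\log n)^{18}\}$ for infinitely many $n$. The density is bounded and continuous, but satisfies no uniform Hölder condition.*

*Remark 3.2.* For a Gaussian process with the same spectrum, the estimator $f_{\bar X}$ has MISE of order $n^{-\alpha}$. Thus for $\alpha\ge\frac12$ the spectrum does not determine the convergence rate.

*Remark 3.3.* Our examples have a nearly prescribed spectrum, but we do not control their individual covariances. The distinction matters. Suppose the process is causal, that $\xi_0=\sum_{k\ge0}\pi_k(X_{-k}-\mu)$ with $\sum|\pi_k|<\infty$, and that $r(j)\asymp j^{-\alpha}$. Then $a_j=\sum_k\pi_kr(j+k)=O(j^{-\alpha})$. Moreover,

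$$cJ^{1-\alpha}\le\operatorname{cov}\Big(X_J,\sum_{0\le j<J}X_{-j}\Big)\le CJ^{1-\alpha/2}\Big(\sum_{k\ge J}a_k^2\Big)^{1/2}.$$

Taking $J$ to be a large multiple of $|t|^{1/\alpha}$, and using the factors of $\varphi$ with $k\ge J$, gives $|\varphi(t)|\le Ce^{-c|t|}$. Under these stronger assumptions the density is therefore analytic for every $0<\alpha<1$.

We do not know whether, for $\alpha>\frac12$, a non-invertible moving average can have a singular marginal distribution and *exactly* the spectrum of fractionally integrated noise.

## 4. Proofs

*Proof of Theorem 2.1.* Choose $u_0\in(0,1]$ such that $|\chi(u)|\le\exp(-u^2/4)$ for $|u|\le2u_0$, and put $D(u)=\{1-|\chi(u)|^2\}^{1/2}$. Since

$$2D(u)^2=E|1-e^{iu(\xi_0-\xi_1)}|^2,$$

the function $D$ is even and subadditive. If $s>1$, then $D$ has no zero other than the origin, because all multiples of a zero are zeros. So the inequality in $(\mathrm C_s)$ extends to $|u|\ge u_0$.

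We need two lemmas. The first, and the way it is used, follow the method of Esseen [5] and Halász [8] for concentration functions.

**Lemma 4.1.** *Under $(\mathrm C_s)$, for all $U\ge u_0$ and $N\ge1$,*

$$\int_U^{2U}\exp\{-ND(u)^2/4\}\,du\le CUN^{-s/2}.$$

*Proof.* Let $S=\{u:D(u)\le\eta\}$, with $\eta$ small. If $u,u'\in S$, then $D(u-u')\le2\eta$. Hence either $|u-u'|\le C\eta$ or $|u-u'|>u_0$. In the second case $|u-u'|\ge\ell:=c\eta^{1-s}$. This is trivial for $s=1$, and follows from $(\mathrm C_s)$ for $s>1$.

Consequently, $S$ has measure at most $C\eta$ in any half-open interval of length $\ell$. Since $0\in S$, the set $S$ meets $[U,2U]$ only if $\ell\le2U$, and then $[U,2U]$ is covered by at most $3U/\ell$ such intervals. Therefore $S\cap[U,2U]$ has measure at most $CU\eta^s$. The same bound is trivial when $\eta$ is not small. The integral in the lemma equals

$$\int_0^\infty e^{-y}\operatorname{meas}\{u\in[U,2U]:D(u)^2\le4y/N\}\,dy,$$

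and the result follows. □

Given $T>0$, call $a_k$ *large* if $|a_k|>u_0/T$, and *small* otherwise. Let $N$ be the number of large coefficients and $M$ the sum of their moduli. Let $\sigma^2$ be the sum of squares of the small coefficients. Then

$$M^2\le r(0)N,\qquad u_0N\le TM,\qquad u_0M\le r(0)T.\tag{4.1}$$

Put $\beta=\alpha/(1-\alpha)=s/\gamma$.

**Lemma 4.2.** *Under (1.3), $M\to\infty$ as $T\to\infty$, and $\sigma\ge cM^{-\beta}$ for all large $T$.*

*Proof.* Split $\bar X-\mu$ into the parts due to the large and the small coefficients. Minkowski's inequality gives

$$v_n^{1/2}\le Mn^{-1/2}+\sigma.$$

If $M$ were bounded, letting $T\to\infty$ would give $v_n=O(n^{-1})$, contrary to (1.3). Now $v_n^{1/2}\ge c_0n^{-\alpha/2}$ for large $n$, with $c_0>0$. The choice $n=\lceil(2M/c_0)^{2/(1-\alpha)}\rceil$ yields $\sigma\ge\frac12c_0n^{-\alpha/2}\ge cM^{-\beta}$. □

Let $T$ be large. Put $x=TM^{-\beta}$ and $G(t)=\sum_{\rm large}D(ta_k)^2$. Since $|\chi|\le\exp(-D^2/2)$, Lemma 4.2 gives

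$$|\varphi(t)|\le\exp\{-cx^2-G(t)/2\},\qquad T\le t\le2T.\tag{4.2}$$

By convexity,

$$e^{-G(t)/4}\le N^{-1}\sum_{\rm large}\exp\{-ND(ta_k)^2/4\}.$$

Lemma 4.1 and (4.1) therefore imply

$$\int_T^{2T}e^{-G/4}\le CTN^{-s/2}\le CTM^{-s}=CT^{1-\gamma}x^\gamma.$$

Hence

$$I(T):=\int_T^{2T}|\varphi|\le CT^{1-\gamma}x^{\gamma}e^{-cx^2}\sup_{[T,2T]}e^{-G/4}.\tag{4.3}$$

Write $\nu=M^2/N$, so that $\nu\le r(0)$. If $s>1$, put $\kappa=2/(s-1)$. Then $(\mathrm C_s)$ and Jensen's inequality give, on $[T,2T]$,

$$G(t)\ge cN(TM/N)^{-\kappa}=c\,\nu^{-1-\kappa}(M^s/T)^{\kappa}.\tag{4.4}$$

(i) By (4.3), $I(T)\le CT^{1-\gamma}$. Summing over dyadic intervals gives $\int_{-T}^T|\varphi|\le CT^{1-\gamma}$ for $T\ge1$. Now apply Esseen's inequality [5], which states that every interval of length $1/T$ has probability at most $CT^{-1}\int_{-T}^T|\varphi|$.

(ii) Here $x=T/M^s$. If $s=1$, then (4.1) gives $1\le x\nu/u_0$. If $s>1$, then (4.4) gives $e^{-G/4}\le4/G\le Cx^\kappa\nu$. In both cases (4.3) yields, with a smaller $c$,

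$$I(T)\le C\nu\,xe^{-cx^2}.$$

Let $M_j$ be the sum of the $j$ largest values of $|a_k|$. Consider the large powers of two, $T$, for which $2^l\le N<2^{l+1}$. For these we have $M_{2^l}\le M\le2M_{2^l}$. Thus $\nu\le4\cdot2^{-l}M_{2^l}^2$, and $x$ is within a constant factor of $T/M_{2^l}^s$. The sum of $xe^{-cx^2}$ over these $T$ is therefore bounded uniformly in $l$. It follows that the sum of $I(T)$ over all large powers of two is at most

$$C\sum_l2^{-l}M_{2^l}^2\le C\sum_{j\ge1}(M_j/j)^2.$$

By Hardy's inequality the last series is at most $4r(0)$.

(iii) If $s=1$, then (4.1) gives $x^2\ge cT^{2-2\beta}=cT^\lambda$. Suppose $s>1$. If $M\le T^{\gamma/(\gamma+s-1)}$, then $x^2\ge T^\lambda$. Otherwise (4.4) gives $G\ge cT^\lambda$. In each case the result follows from (4.2). □

*Proof of Theorem 2.2.* Take $\mu=0$, and put $\varphi_n(t)=n^{-1}\sum_{j=1}^n e^{itX_j}$. The next lemma is a linearisation of the kind used in [9, 10], but its error bound involves only covariances.

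**Lemma 4.3.** *If $E\xi_0^4<\infty$, then*

$$E|\varphi_n(t)-\varphi(t)-it\varphi(t)\bar X|^2\le C(1+|t|)^8\,n^{-1}\Big\{1+\sum_{|j|<n}(1-|j|/n)\,r(j)^2\Big\},$$

*where $C$ depends only on $E\xi_0^4$ and an upper bound for $r(0)$.*

*Proof.* Both sides are continuous in $a\in\ell^2$, so we may suppose that only finitely many $a_k$ are nonzero. Put $e_k(x)=e^{ita_kx}-\chi(ta_k)$. In $L^2$ norm,

$$\|e_k(\xi_0)\|\le|ta_k|,\qquad\|e_k(\xi_0)-ita_k\xi_0\|\le Ct^2a_k^2.\tag{4.5}$$

Expand

$$e^{itX_j}=\prod_k\{\chi(ta_k)+e_k(\xi_{j-k})\}=\varphi(t)+V_j+U_j,$$

where $V_j$ collects the terms with one factor $e_k$, and $U_j$ those with two or more.

The difference $V_j-it\varphi(t)X_j$ is a sum over $k$ of centred functions of $\xi_{j-k}$. By (4.5) and the bound $|1-\chi(u)|\le|u|$, the $k$th has norm at most $Ct^2a_k^2$. The average of this difference over $j=1,\dots,n$ therefore has norm at most $Ct^2n^{-1/2}$.

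Now fix $j$, write $a_k'=a_{k+j}$, and put

$$p_k=\chi(ta_k)\overline{\chi(ta_k')},\qquad w_k=\chi\{t(a_k-a_k')\}-p_k,\qquad q_k=p_k+zw_k.$$

Here $w_k$ is the covariance of $e^{ita_k\xi_0}$ and $e^{ita_k'\xi_0}$. With $Q(z)=\prod_kq_k$, orthogonality gives

$$EU_0\overline{U_j}=Q(1)-Q(0)-Q'(0).$$

For $0\le z\le1$ we have $|q_k|\le1$ and $|1-q_k|\le t^2(a_k^2+a_k'^2)$. In the formula

$$Q''(z)=\sum_{k\ne l}w_kw_l\prod_{m\ne k,l}q_m,$$

multiply each term by $\{q_k+(1-q_k)\}\{q_l+(1-q_l)\}$, and bound the four resulting sums separately. This gives $|Q''(z)|\le(S_1+S_2+S_3)^2$, where

$$S_1=\Big|\sum w_k\Big|,\qquad S_2=\Big(\sum|w_k|^2\Big)^{1/2},\qquad S_3=\sum|w_k|\,|1-q_k|.$$

By (4.5),

$$|w_k|\le t^2|a_ka_k'|,\qquad |w_k-t^2a_ka_k'|\le C|t|^3|a_ka_k'|(|a_k|+|a_k'|).$$

Hence $S_1+S_2+S_3\le C(1+|t|)^4\{|r(j)|+\epsilon_j\}$, where

$$\epsilon_j=\sum_k|a_ka_{k+j}|(|a_k|+|a_{k+j}|)+\Big(\sum_ka_k^2a_{k+j}^2\Big)^{1/2}.$$

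Young's inequality gives $\sum_j\epsilon_j^2\le C$. Summing the covariances of the $U_j$ completes the proof. □

The sum $\sum_{|j|<n}(1-|j|/n)r(j)^2$ is the integral of $\rho(\theta)\rho(\theta')$ against a nonnegative Fejér kernel. By (2.1), it is at most a constant multiple of the same sum for fractionally integrated noise, whose covariances are of order $j^{-\alpha}$. Since $h^{-1}=n^{o(1)}$, Lemma 4.3 gives

$$\int_{|t|\le1/h}E|\varphi_n-\varphi-it\varphi\bar X|^2\,dt\le Ch^{-9}(n^{-2\alpha}+n^{-1}\log n)=o(v_n).$$

By Parseval's identity,

$$2\pi\int E(\hat f-f)^2=\int_{|t|\le1/h}E|\varphi_n-\varphi|^2+\int_{|t|>1/h}|\varphi|^2.$$

The last term is $o(n^{-1})$ by Theorem 2.1(iii). The first is asymptotic to $v_n\int t^2|\varphi|^2=2\pi v_n\int(f')^2$. □

*Preliminaries for Sect. 3.* Write $(1-z)^{-d}=\sum_{k\ge0}\psi_kz^k$. Then $\psi_{k+1}/\psi_k=(k+d)/(k+1)$, and

$$\psi_k\asymp(k+1)^{d-1},\qquad\sum_{k<L}\psi_k\asymp L^d,\qquad\sum_{k\ge L}\psi_k^2\asymp L^{-\alpha}.$$

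Let $\mathscr A$ be the set of real sequences $(b_k)_{k\ge0}$ with $b_k=\psi_k$ for all large $k$. For a finitely supported sequence $e$, define the *cost*

$$\|e\|_*=\sup_{|z|\le1}|1-z|^d\Big|\sum e_kz^k\Big|.$$

Since $d<\frac12$, we have $\|e\|_2\le C\|e\|_*$. Suppose $b^{(0)}=\psi$, each $b^{(i)}\in\mathscr A$, and $\sum_i\|b^{(i)}-b^{(i-1)}\|_*\le\varepsilon$. Then $b^{(i)}$ converges in $\ell^2$ to a member of $\mathscr F(\alpha,\varepsilon)$.

If $e$ is supported on $\ell$ consecutive integers, is monotone there, and is bounded by $\eta$, then $|\sum e_kz^k|\le\eta\min(\ell,4/|1-z|)$. Hence

$$\|e\|_*\le C\eta\,\ell^{1-d}.\tag{4.6}$$

All our examples are obtained by moving coefficients onto a fine lattice. That near-integrality obstructs smoothness is an idea going back to Erdős [4]. The following lemma is a form of the Salem–Zygmund bound [17].

**Lemma 4.4.** *Given $L\ge2$, $\delta>0$ and real numbers $y_0,\dots,y_{L-1}$, there are $y_k'\in\delta\mathbb Z$ with $|y_k'-y_k|<\delta$ and*

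$$\|y'-y\|_*\le C\Big\{\Big(\delta\log L\sum|y_k|\Big)^{1/2}+\delta\log L\Big\}.$$

*Proof.* Round each $y_k$ independently to a neighbouring multiple of $\delta$, in such a way that $Ey_k'=y_k$. The errors are bounded by $\delta$ and have variances at most $\delta|y_k|$.

By Bernstein's exponential inequality, with positive probability $|\sum(y_k'-y_k)z^k|$ obeys the stated bound at all the $L^2$th roots of unity. The derivative of this polynomial is at most $\delta L^2$ on the unit circle, so the bound extends to the circle. It extends to the disc by the maximum principle. □

**Lemma 4.5.** *Let the innovations have rank at most $s$. Suppose $a_k=\delta m_k+y_k$, where $(m_k)$ is a finitely supported integer sequence, $\delta\le1$ and $\|y\|_2\le\sigma\le1$. Then for each $R\ge1$ there is a union $E$ of at most $C(R/\delta)^s$ intervals of length $2R\sigma$ such that $P(X_0\notin E)\le CR^{-2}$. Here $C$ depends only on $r(0)$ and the innovation distribution.*

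*Proof.* Write $\xi_j=x_0+\sum_lx_l\zeta_{lj}$. The sum $\delta\sum_km_k\xi_{-k}$ is determined by the $s$ integers $\sum_km_k\zeta_{l,-k}$, each of which has variance at most $C\delta^{-2}$. Apply Chebyshev's inequality to these integers and to $\sum_ky_k\xi_{-k}$. □

*Proof of Theorem 3.1.* Start from $b^{(0)}=\psi$ and $L_0=1$. Obtain $b^{(i)}$ by applying Lemma 4.4 to the first $L_i$ terms of $b^{(i-1)}$, with

$$\delta_i=L_i^{-d}(\log L_i)^{-2}.$$

The cost is $O\{(\log L_i)^{-1/2}\}$ as $L_i\to\infty$. We may therefore choose $L_i>\max(e^i,L_{i-1})$ so that the change has cost at most $2^{-i}\varepsilon$ and $\ell^2$ norm at most $2^{-i}/L_{i-1}$.

The limit $a$ lies in $\mathscr F(\alpha,\varepsilon)$. For each $i$ we can write $a_k=\delta_im_k+y_k$, with $(m_k)$ a finitely supported integer sequence, where $y$ is within $1/L_i$ in $\ell^2$ of the sequence $\psi_k1(k\ge L_i)$. Thus

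$$\|y\|_2\le CL_i^{-\alpha/2},\qquad\sup_k|y_k|+\Big\{\sum_k(y_k-y_{k-1})^2\Big\}^{1/2}\le CL_i^{d-1}.\tag{4.7}$$

(i) For large $i$, Lemma 4.5 with $R=i$ gives a set $E_i$ consisting of $L_i^{sd+o(1)}$ intervals of length $L_i^{-\alpha/2+o(1)}$. By the Borel–Cantelli lemma, $X_0\in\liminf E_i$ almost surely. This set has Hausdorff dimension at most $2sd/\alpha=s(1-\alpha)/\alpha$.

(ii) Let $\xi_0\in x_0+x_1\mathbb Z$ with $x_1>0$, and take $t=2\pi/(x_1\delta_i)$. Since $|\chi|$ has period $2\pi/x_1$, we have $|\varphi(t)|=\prod_k|\chi(ty_k)|$. By (4.7), $t\sup|y_k|\to0$. As $|\chi(u)|\ge e^{-u^2}$ for $|u|\le1$, it follows that for large $i$,

$$-\log|\varphi(t)|\le t^2\|y\|_2^2\le CL_i^{1-2\alpha}(\log L_i)^4\le Ct^\lambda(\log t)^4.$$

(iii) Apply the argument for (i) to the coefficients $a_k-a_{k-1}$, using the second bound in (4.7). The dimension obtained is at most $d/(1-d)<1$. □

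*Proof of Theorem 3.2.* For a sequence $b$, write

$$v_n(b)=n^{-2}\sum_k(b_{k-n+1}+\dots+b_k)^2$$

for the variance of the corresponding sample mean. Choose $\eta_k\downarrow0$ so slowly that $\eta_n^2/\omega_n\to\infty$ and $\eta_n\log n\to\infty$, and put $b_k^{(0)}=\eta_k\psi_k$. The terms with $n/2\le k<n$ show that $v_n(b^{(0)})\ge c\eta_n^2n^{-\alpha}$.

Let $b\ge0$ differ from $b^{(0)}$ in finitely many places, and let $B_k=b_0+\dots+b_k$, with $B_{-1}=0$. Put $\delta=L^{-d}$, so that $\delta^s=L^{-\alpha/2}$. Define

$$b_k'=\delta\lfloor B_k/\delta\rfloor-\delta\lfloor B_{k-1}/\delta\rfloor\quad(k<L),\qquad b_k'=b_k\quad(k\ge L).$$

Then $b'\ge0$. Every sum of consecutive terms of $b'-b$ has modulus at most $\delta$, and $\|b'-b\|_1\le2B_{L-1}$. Hence, as $L\to\infty$,

$$\sup_n\,nv_n(b'-b)\le2\delta B_{L-1}\to0,\qquad\Big(\sum_{k\ge L}b_k^2\Big)^{1/2}=o(\delta^s).$$

Iterate this operation, with $\delta_0=1$. Choose $L_i$ increasing so fast that the first quantity is at most $(2^{-i}\delta_{i-1}^s)^2$ and the second is at most $2^{-i}\delta_i^s$. Since $v_1(\cdot)=\|\cdot\|_2^2$, the iterates converge in $\ell^2$ to a sequence $a$. Moreover,

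$$v_n(a)^{1/2}\ge v_n(b^{(0)})^{1/2}-n^{-1/2},$$

which gives the required lower bound on $v_n$.

Finally, Lemma 4.5 applies with $\delta=\delta_i$, $\sigma=2^{1-i}\delta_i^s$ and $R=i$. It produces sets whose probabilities tend to 1 and whose Lebesgue measures tend to 0. □

At $\alpha=\frac12$ the logarithm in Lemma 4.4 is too large for the proof of Theorem 3.3. We replace random rounding by an arithmetic construction. The periodic set used below is a variant of Ruzsa's Sidon set [16], and Gauss sums are used similarly in the theory of power sums [14].

**Lemma 4.6.** *Let $\alpha=\frac12$ and $b\in\mathscr A$. For large $L$ put $\Lambda=\log\log L$, and suppose $\Lambda^9\le L^{-1/4}/\delta\le2\Lambda^9$. Then the first $L$ terms of $b$ can be replaced by multiples of $\delta$ at a cost which tends to 0 as $L\to\infty$. Multiples of $\delta$ with index below $L^{1/2}$ are left unchanged.*

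*Proof.* Apply Lemma 4.4 to the terms with index below $L'=\lfloor L(\log L)^{-8}\rfloor$. The cost is $O\{(\log L)^{-1/2}\}$. On $[L',L)$ we have $b_k=\psi_k$ when $L$ is large. Divide this range into $O(\Lambda^3)$ blocks $[J,J+\ell)$ with $\ell\asymp J\Lambda^{-2}$. It suffices to treat each block at cost $O(\Lambda^{-7/2})$.

Fix a block, and put $u_*=\delta/\psi_J$ and $q=\lceil\ell/u_*^2\rceil$. For large $L$,

$$u_*\ge L^{1/3},\qquad1\le\ell/u_*^2\le q\le(\log L)^5.$$

We use the Siegel–Walfisz theorem [2]. It states that for fixed $B$, uniformly in $q\le(\log x)^B$, the sum of $\log p$ over primes $p\le x$ with $p\equiv1\pmod q$ is $x/\phi(q)+O(xe^{-c\sqrt{\log x}})$, where $\phi$ is Euler's function. Hence there is a prime $p=1+qu$ with $u_*\le u\le(1+\Lambda^{-2})u_*$. Put $P=up$. Then

$$P\asymp\ell,\qquad p\ge L^{1/3},\qquad\delta^2p\asymp\delta\ell\psi_J\le C\Lambda^{-9}.$$

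Let $g$ be a primitive root modulo $p$. Let $A$ be the set of integers $k$ such that, for some $j$, $k\equiv g^j\pmod p$ and $k\equiv j\pmod u$. This set consists of $p-1$ residue classes modulo $P$. The sum over these classes of a nontrivial additive character modulo $P$ has the form

$$\sum_{j=0}^{p-2}\exp\{2\pi i(m_1g^j/p+m_2j/u)\}.$$

Since $u$ divides $p-1$, this is a Gauss sum, and its modulus is at most $p^{1/2}$. We now make three changes on the block.

*First,* replace each $\psi_k$ by $w=\delta(p-1)/P=\psi_J\{1+O(\Lambda^{-2})\}$. By (4.6) the cost is at most $C\Lambda^{-2}\psi_J\ell^{3/4}\le C\Lambda^{-7/2}$.

*Second,* let $\tau$ be the trapezoidal sequence supported on the block which is linear on two end portions of length $\ell_1=\lceil\ell/\log L\rceil$ and equals 1 between them. Replace $w$ by

$$y_k=w+\tau_k\{\delta1_A(k)-w\}.$$

The Fourier transform of $\tau$ satisfies

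$$|\hat\tau(\theta)|\le C\min\{\ell,\ |\theta|^{-1},\ (\ell_1\theta^2)^{-1}\},\qquad|\theta|\le\pi.$$

Expand the periodic function $\delta1_A-w$, which has mean zero, in characters modulo $P$. The cost of the change is then seen to be at most

$$C\delta p^{1/2}\sup_\theta P^{-1}\sum_{m=1}^{P-1}|\hat\tau(\theta+2\pi m/P)|\le C\delta p^{1/2}\log(P/\ell_1)\le C\Lambda^{-7/2}.$$

*Third,* observe that $y_k\in\{0,\delta\}$ except on the end portions. The same expansion, with the indicator of an end portion in place of $\tau$, shows that such a portion contains at most

$$\ell_1p/P+Cp^{1/2}\log P\le Cp/\log L$$

points of $A$. The sum of $|y_k|$ over the end portions is therefore at most $C\delta p/\log L$. Rounding these terms by Lemma 4.4 costs at most $C\delta p^{1/2}\le C\Lambda^{-9/2}$. □

*Proof of Theorem 3.3.* Write $\varphi_b(t)=\prod_k\cos(tb_k)$. There are four steps.

*Step (i): One stage of the construction.* Let $b\in\mathscr A$ and let $L$ be large. If $\alpha>\frac12$, let $H_0\ge2$ be a number not depending on $L$. If $\alpha=\frac12$, put $H_0=(\log\log L)^9$. Let $\delta$ be the power of 2 for which

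$$H:=L^{-\alpha/2}/\delta\in[H_0,2H_0).$$

Note that $\psi_L/\delta\asymp HL^{-1/2}\to0$. Form $b'$ from $b$ as follows.

(a) Replace the first $L$ terms by multiples of $\delta$, using Lemma 4.4 if $\alpha>\frac12$ and Lemma 4.6 if $\alpha=\frac12$.

(b) If $\alpha>\frac12$, reset the last $\lceil\delta^{-1/2}\rceil$ of these terms, each of which is 0 or $\delta$, to $\delta$.

(c) With $\ell=\lfloor L/H\rfloor$, replace the terms with $L\le k<L+\ell$ by a single dyadic rational $w\in[\psi_{L+\ell},\psi_L]$.

When $\alpha>\frac12$ we have $\delta L^d\le L^{1/2-\alpha}$. So in both cases the cost of (a) and (b) tends to 0. By (4.6), the cost of (c) is at most $C/H_0$, and the $\ell^2$ norm of that change is at most $\psi_LL^{1/2}\to0$. Thus, as $L\to\infty$,

$$\|b'-b\|_*\le C/H_0+o(1),\qquad\|b'-b\|_2\to0.\tag{4.8}$$

*Step (ii): Preserving the density when $\alpha>\frac12$.* We show that

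$$\limsup_{L\to\infty}\int|\varphi_{b'}-\varphi_b|\le C_b\exp(-cH_0^2),\tag{4.9}$$

where $C_b$ does not depend on $H_0$.

For all sufficiently large $|t|$, there are at least $c|t|$ indices with $b_k=\psi_k\in[1/(2|t|),1/|t|]$. Hence $\varphi_b$ is integrable. If also $|t|\le1/(4\delta)$, these indices are below $L/2$ and satisfy $\frac14\le|tb_k'|\le\frac54$. For $1/(4\delta)\le|t|\le\pi/(2\delta)$ we use instead the terms reset in (b). It follows that $\Phi(t)=\prod_{k<L}|\cos(tb_k')|$ satisfies

$$\Phi(t)\le C_b\exp(-c|t|^{1/2}),\qquad|t|\le\pi/(2\delta).$$

By (4.8), $\varphi_{b'}\to\varphi_b$ pointwise. Dominated convergence now shows that the range $|t|\le\pi/(2\delta)$ contributes $o(1)$ to the integral in (4.9).

The function $\Phi$ has period $\pi/\delta$, and its integral over a period is at most $C_b$. On the period centred at $\pi j/\delta$, where $j\ne0$, we have $|t|\ge|j|/\delta$. There the factors of $|\varphi_{b'}|$ with $k\ge2L$ and $\psi_k\le1/|t|$ have product at most

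$$\exp\{-c\min(t^2L^{-\alpha},|t|^{1/(1-d)})\}\le\exp(-cH_0^2|j|),$$

provided $L$ is large. Summing over $j$ proves (4.9).

*Step (iii): Iteration.* Start from $b^{(0)}=\psi$, with $L_0=\delta_0=w_0=1$, and apply Step (i) repeatedly. If $\alpha>\frac12$, choose $H_0\ge i$ sufficiently large at stage $i$ before choosing $L_i$. By (4.8) and (4.9), we can arrange the following.

- The $i$th change has cost at most $2^{-i}\varepsilon$ and $\ell^2$ norm at most $2^{-i}\delta_{i-1}/10$.
- $L_i^{1/2}>2L_{i-1}$ and $\psi_{L_i}\le\delta_i/10$.
- $\delta_{i-1}$ and $w_{i-1}$ are integer multiples of $\delta_i$.
- If $\alpha>\frac12$, then $\int|\varphi_{b^{(i)}}-\varphi_{b^{(i-1)}}|\le2^{-i}$ and $\omega_{n_i}\le\exp(-H_i^3)$.

Here $n_i=\lfloor\ell_i/2\rfloor$. In both cases $H_i\to\infty$ and $n_i\to\infty$.

The limit $a$ belongs to $\mathscr F(\alpha,\varepsilon)$. Its characteristic function $\varphi$ is integrable, by the last property if $\alpha>\frac12$ and by Theorem 2.1(ii) if $\alpha=\frac12$. Later stages do not alter the first $L_i+\ell_i$ terms. Dropping the subscript $i$, we therefore have

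$$a_k\in\delta\mathbb Z\quad(k<L),\qquad a_k=w\quad(L\le k<L+\ell),$$

$$\sup_{k\ge L}|a_k|\le\delta/5,\qquad\sum_{k\ge L}a_k^2\le CH^2\delta^2.$$

*Step (iv): Two values of the mean.* Let $i$ be large, and put $q=\lfloor\delta/(2w)\rfloor$ and $\Delta=2qw$. Then $\frac45\delta\le\Delta\le\delta$. Choose $\mu$ so that both $\mu$ and $\mu+\Delta$ lie in $\mathscr I$.

Let $t=\pi/\delta+u$, where $|u|\le r(0)^{-1/2}$. For $k<L$ we have $|\cos(ta_k)|=|\cos(ua_k)|$, and for $k\ge L$ we have $|ta_k|\le1$. Hence $|\varphi(t)|\ge\exp(-CH^2)$. Also $|1-e^{it\Delta}|\ge1$ for these $t$. By Parseval's identity,

$$\int(f_\mu-f_{\mu+\Delta})^2\ge\exp(-CH^2).\tag{4.10}$$

Now take $n=n_i$. There are $\ell'=\ell-n+1\ge\ell/2$ innovations which enter every one of $X_1,\dots,X_n$ through a coefficient in the block $[L,L+\ell)$. Together they add the same quantity $w(2B-\ell')$ to each observation, where $B$ is binomial $(\ell',\frac12)$ and independent of the other innovations.

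Changing $\mu$ to $\mu+\Delta$ thus has the same effect as changing $B$ to $B+q$. Since the binomial distribution is unimodal, the total variation distance between the two laws of the sample is at most

$$q\max_kP(B=k)\le\frac{C\delta}{w\,\ell^{1/2}}\le CH^{-1/2}\le\tfrac12.$$

For any estimator $\tilde f$,

$$\int(\tilde f-f_\mu)^2+\int(\tilde f-f_{\mu+\Delta})^2\ge\tfrac12\int(f_\mu-f_{\mu+\Delta})^2.$$

Integrate this against the common part of the two laws, which has mass at least $\frac12$. By (4.10),

$$R_{n_i}\ge\tfrac18\exp(-CH_i^2).$$

If $\alpha>\frac12$, the right-hand side exceeds $\exp(-H_i^3)\ge\omega_{n_i}$ for large $i$, which proves part (i).

If $\alpha=\frac12$, then $H_i\le C(\log\log n_i)^9$, which gives the bound in part (ii). Finally, a uniform Hölder condition of order $\eta>0$ would make the left-hand side of (4.10) at most $C\Delta^\eta\le CL^{-\eta/4}$. This contradicts (4.10) for large $i$. □
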